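# A local-to-global principle for unbounded GLT sequences: sharp conditions on the symbol

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether membership in the algebra of unbounded Generalized Locally Toeplitz (GLT) sequences, over an open set of finite measure with null boundary, can be checked on small subdomains. Two conditions are necessary: the sequence is GLT with a scalar symbol $f$ near almost every point, and $f$ describes its singular values. We prove that these conditions are sufficient for all sequences if and only if $f$ is integrable. For Hermitian sequences and eigenvalues, the exact requirement is that the positive or the negative part of $f$ be integrable. No bound on the norms of the matrices is assumed. When the neighborhoods have a uniform size, it suffices on every bounded domain that $\{|f|>s\}$ have measure $o(1/s)$, and this suffices on no unbounded domain. Finally, for locally integrable $f$, the singular value distributions of the restrictions to all subdomains characterize unbounded GLT sequences up to unitary factors that couple only nearby nodes.

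*Keywords:* GLT matrix-sequences, unbounded domains, restriction operators, spectral distribution, pinching.

## 1. Introduction

The theory of GLT sequences [12, 11, 7] attaches a symbol $f(x,\theta)$ to the matrices that discretize a differential problem, and reads their asymptotic spectrum from it. Barbarino identified the GLT algebra with the space of measurable functions [2] and developed its reduced version on bounded domains [4]. Adriani and Schiavoni-Piazza [1] then constructed an algebra $\mathcal G_\Omega$ of *unbounded GLT* sequences on every open set $\Omega\subset\mathbb R^d$ of finite positive measure with null boundary. We call such sets *admissible*; they need not be connected.

In [1] the algebras of different domains are linked by restriction operators. If $U\subset\Omega$, the matrix $R_U(A_n)$ is the principal submatrix of $A_n$ on the grid nodes of $U$. The permanence theorem [1, Theorem 6.9] states that restrictions of a GLT sequence are GLT, with the restricted symbol. Related results show that the block Jacobi part of a GLT sequence has the same symbol as the sequence [8]. These results go from the whole domain to its parts. We study the opposite direction, which to our knowledge has not been considered.

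Let $\mathbb T^d=[-\pi,\pi]^d$ and let $f:\Omega\times\mathbb T^d\to\mathbb C$ be measurable. We say that $\{A_n\}_n$ is *GLT near $x$ with symbol $f$* if
$$\{R_U(A_n)\}_n\sim^U_{\rm GLT}f|_{U\times\mathbb T^d}\tag{1.1}$$
for some admissible $U$ with $x\in U\subset\Omega$. It is *locally GLT with symbol $f$* if this holds for almost every $x\in\Omega$.

This alone does not put the sequence in $\mathcal G_\Omega$. On $(0,1)$, the exchange matrices are GLT with symbol $0$ near every $x\neq1/2$, although all their singular values equal $1$. In this example the spectrum reveals the coupling between distant points. Our first result determines when it always does. Write $f_\pm=\max(\pm f,0)$, and call $f$ *locally integrable* if it is integrable on $K\times\mathbb T^d$ for every compact $K\subset\Omega$.

**Theorem 1.1.** *Let $\Omega$ be admissible and let $f$ be measurable on $\Omega\times\mathbb T^d$.*

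*(i) Every sequence that is locally GLT with symbol $f$ and satisfies $\{A_n\}_n\sim_\sigma f$ belongs to $\mathcal G_\Omega$ if and only if $f\in L^1$.*

*(ii) Let $f$ be real. Every Hermitian sequence that is locally GLT with symbol $f$ and satisfies $\{A_n\}_n\sim_\lambda f$ belongs to $\mathcal G_\Omega$ if and only if $f_+\in L^1$ or $f_-\in L^1$.*

*When the integrability condition fails, the counterexample can be chosen GLT near all but at most two points of $\Omega$, and near every point if $f$ is locally integrable.*

By permanence, a sequence in $\mathcal G_\Omega$ that is locally GLT with symbol $f$ has canonical symbol $f$.

The second result separates bounded from unbounded domains. A sequence is *uniformly locally GLT with symbol $f$* if there is $r>0$ such that (1.1) holds for every admissible $U\subset\Omega$ of diameter less than $r$. Let $\mathfrak m$ be the normalized Lebesgue measure on $\Omega\times\mathbb T^d$, and for $h\ge0$ put
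$$\kappa(h)=\liminf_{s\to+\infty}\,s\,\mathfrak m\{h>s\}.$$
The condition $\kappa(h)=0$ is strictly weaker than $h\in L^1$.

**Theorem 1.2.** *Let $\Omega$ be admissible.*

*(i) Let $\Omega$ be bounded and let $\{A_n\}_n$ be uniformly locally GLT with symbol $f$. If $\{A_n\}_n\sim_\sigma f$ and $\kappa(|f|)=0$, then $\{A_n\}_n\in\mathcal G_\Omega$. The same holds if the $A_n$ are Hermitian, $\{A_n\}_n\sim_\lambda f$, and $\kappa(f_+)=0$ or $\kappa(f_-)=0$.*

*(ii) If $\Omega$ is unbounded, there are a real $f$ with $\mathfrak m\{|f|>s\}=o(1/s)$ and a Hermitian sequence outside $\mathcal G_\Omega$ that is uniformly locally GLT with symbol $f$ and satisfies $\{A_n\}_n\sim_{\sigma,\lambda}f$.*

*(iii) For every $\Omega$ and every $\delta>0$, such a pair exists with the tail condition replaced by $\mathfrak m\{|f|>s\}\le\delta/s$ for all $s>0$.*

The third result assumes only spectral information. A sequence of unitary matrices $\{W_n\}_n$ is *local* if there are $r_n\to0$ such that $(W_n)_{p,q}=0$ for all nodes with $|p-q|>r_n$.

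**Theorem 1.3.** *Let $\Omega$ be admissible. Assume that $f$ is locally integrable or, more generally, that $\kappa(|f|\mathbf 1_K)=0$ for every compact $K\subset\Omega$. The following are equivalent:*

*(a) $\{R_U(A_n)\}_n\sim_\sigma f|_{U\times\mathbb T^d}$ for every admissible $U\subset\Omega$;*

*(b) $\{V_n^*A_nW_n\}_n\sim^\Omega_{\rm GLT}f$ for some local unitary sequences $\{V_n\}_n$, $\{W_n\}_n$.*

*For Hermitian $A_n$ and real $f$, the same holds with $\sim_\lambda$ in (a) and $V_n=W_n$ in (b). On every $\Omega$, both equivalences fail for some $f$ with $\mathfrak m\{|f|>s\}=O(1/s)$.*

For sequences of bounded norm, sufficiency in Theorem 1.1 follows by comparing Frobenius norms. It is an asymptotic form of the classical equality case in the pinching inequality [9, Chapter II]. The algebra $\mathcal G_\Omega$, however, allows arbitrary outliers and arbitrary measurable symbols. The same is not true of the Schur–Horn and Thompson theorems in II$_1$ factors [14, 10], which relate diagonals to spectra for bounded operators.

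The closest phenomenon that we know is probabilistic. Puccetti, Rigo, Wang and Wang [13] study random variables with given laws and constant sum. They show that the constant is unique under $o(1/s)$ tails, and they give a counterexample based on doubling a variable with values $2^k$. Our example for Theorem 1.2(iii) is a matrix version of that device. We also use the standard proof of Klein's inequality [5] and the plane rotations with which Chan and Li [6] prescribe a diagonal.

Section 2 collects the facts that we need from [1]. Section 3 proves the positive parts of Theorems 1.1 and 1.2. Section 4 constructs a counterexample for every symbol that violates the conditions of Theorem 1.1. Section 5 completes Theorem 1.2, and Section 6 proves Theorem 1.3. Section 7 contains two applications, and Section 8 lists open problems.

## 2. Notation and preliminaries on unbounded GLT

Fix multi-indices $\mathbf n=\mathbf n(n)\to\infty$ and put $N(\mathbf n)=n_1\cdots n_d$. We write $|U|$ for Lebesgue measure and $f|_U$ for $f|_{U\times\mathbb T^d}$. Finitely many terms of a sequence may always be ignored.

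### 2.1. Grids and spectral distributions

For admissible $U$, the grid $\Theta_{n,U}$ consists of the nodes $p\in\prod_i n_i^{-1}\mathbb Z$ such that $p+\prod_i(-1/n_i,1/n_i)\subset U$. Its cardinality is $d_n^U$, and $d_n=d_n^\Omega$. All sequences over $U$ consist of square matrices indexed by $\Theta_{n,U}$. For $U\subset\Omega$, we denote by $E_U$ the extension by zero rows and columns, and by $P_U=E_U(I)$ the coordinate projection. Thus $E_UR_U(A_n)=P_UA_nP_U$.

We write $\{A_n\}_n\sim_\sigma f$ if
$$\frac1{d_n}\sum_iF(\sigma_i(A_n))\longrightarrow\int F(|f|)\,d\mathfrak m\qquad\text{for all }F\in C_c(\mathbb R).$$
For Hermitian matrices and real $f$, the relation $\sim_\lambda$ is defined with $\lambda_i(A_n)$ and $F(f)$. The limit is a probability measure, so these relations extend to all bounded continuous $F$.

### 2.2. The a.c.s. pseudo-metric

For matrices $X_n$ of size $N_n$, let
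$$\rho(X_n)=\limsup_{n\to\infty}\ \min\Big\{\frac{\operatorname{rank}Y}{N_n}+\|Z\|\ :\ X_n=Y+Z\Big\}.$$
The functional $\rho$ is subadditive and unitarily invariant. It induces the convergence of approximating classes of sequences (a.c.s.), and $\rho(X_n)=0$ exactly when $\{X_n\}_n\sim_\sigma0$ [2]. Such sequences are called *zero-distributed*. At most $\|X\|_1/\delta$ singular values of $X$ exceed $\delta$, where $\|\cdot\|_1$ is the trace norm. Hence
$$\rho(X_n)\le2\limsup_n\big(\|X_n\|_1/N_n\big)^{1/2}\le2\limsup_n\big(\|X_n\|_F^2/N_n\big)^{1/4}.\tag{2.1}$$

### 2.3. The unbounded GLT algebra

We use the following results of [1, Section 6], valid for all admissible sets.

- **U1.** $d_n^U\le N(\mathbf n)|U|$ and $d_n^U/N(\mathbf n)\to|U|$.
- **U2.** $\mathcal G_\Omega$ is a unital $*$-algebra. The symbol is unique almost everywhere and respects the algebra operations. It also respects pseudo-inversion when it is nonzero almost everywhere. Every measurable function is a symbol.
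- **U3.** If $\{A_{n,t}\}_n\sim^\Omega_{\rm GLT}f_t$, $\rho(A_{n,t}-A_n)\to0$ and $f_t\to f$ in measure, then $\{A_n\}_n\sim^\Omega_{\rm GLT}f$. The sequences with symbol $0$ are exactly the zero-distributed ones.
- **U4.** A sequence with symbol $f$ satisfies $\sim_\sigma f$, and also $\sim_\lambda f$ if it is Hermitian.
- **U5.** For bounded $U\subset\Omega$, the operator $R_U$ maps $\mathcal G_\Omega$ to $\mathcal G_U$ and restricts the symbol. The operator $E_U$ maps $\mathcal G_U$ to $\mathcal G_\Omega$ and extends the symbol by zero.

**Lemma 2.1.** *Property U5 holds for every admissible $U\subset\Omega$. Moreover, let $U_j\subset\Omega$ be at most countably many disjoint admissible sets, and let $\{B_{n,j}\}_n\sim^{U_j}_{\rm GLT}f_j$. Then $\{\sum_jE_{U_j}(B_{n,j})\}_n\in\mathcal G_\Omega$, with symbol $f_j$ on $U_j$ and $0$ elsewhere.*

*Proof.* Put $U^t=U\cap(-t,t)^d$. In a matrix over $U$, setting to zero the rows and columns outside $\Theta_{n,U^t}$ is a perturbation of rank at most $2(d_n^U-d_n^{U^t})$. The first claim follows by applying U5 to $U^t$ and letting $t\to\infty$, using U1 and U3.

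For the second claim, the $m$-th partial sum is GLT. It differs from the full sum by a matrix of rank at most $N(\mathbf n)\sum_{j>m}|U_j|$, so U3 applies. ∎

A *decomposition* of $\Omega$ is a finite or countable family of disjoint admissible subsets that covers $\Omega$ up to a null set.

**Lemma 2.2.** *If $\{A_n\}_n$ is locally GLT with symbol $f$, then (1.1) holds on all members of some decomposition. If $\Omega$ is bounded and the sequence is uniformly locally GLT, the decomposition can be taken finite.*

*Proof.* Consider the open dyadic cubes of side at most $1$ that are contained in a set satisfying (1.1). They satisfy (1.1) by U5, and the maximal ones form a decomposition. In the second case, take the nonempty intersections of $\Omega$ with the open dyadic cubes of one sufficiently small side. ∎

## 3. Spectral decoupling over subdomains

In this section we show that, under a tail condition, the off-diagonal blocks are negligible whenever deleting them preserves the spectral distribution.

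### 3.1. Two matrix inequalities

A *pinching with $q$ blocks* is a map $\mathcal P(B)=\sum_{j=1}^qP_jBP_j$, where the $P_j$ are orthogonal projections with sum $I$. For $M>0$, define the convex $C^1$ function
$$\phi(t)=\begin{cases}0,&t\le-M,\\ (t+M)^2/2,&|t|\le M,\\ 2Mt,&t\ge M.\end{cases}$$
For Hermitian $B$, put $\Gamma(B)=\operatorname{tr}\phi(B)-\operatorname{tr}\phi(\mathcal PB)$.

**Lemma 3.1.** *Let $\nu$ be the number of eigenvalues of $B$ outside $[-M/2,M/2]$. Then $B-\mathcal PB=X+Y$, with*
$$\|X\|_F^2\le2\Gamma(B),\qquad\operatorname{rank}Y\le2\nu+8\Gamma(B)/M^2.$$

*Proof.* Choose orthonormal eigenbases $Bu_k=\lambda_ku_k$ and $(\mathcal PB)w_i=t_iw_i$, with each $w_i$ in the range of one $P_j$. The matrix $c_{ik}=|\langle w_i,u_k\rangle|^2$ is doubly stochastic, and $t_i=\langle Bw_i,w_i\rangle=\sum_kc_{ik}\lambda_k$. Therefore
$$\Gamma(B)=\sum_{i,k}c_{ik}\,\beta(\lambda_k,t_i),\qquad\beta(\lambda,t)=\phi(\lambda)-\phi(t)-\phi'(t)(\lambda-t)\ge0.$$
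If $|\lambda|\le M/2$ and $|t|>M$, then $\beta(\lambda,t)\ge M^2/8$. Hence
$$\#\{i:|t_i|>M\}=\sum_{|t_i|>M}\sum_kc_{ik}\le\nu+8\Gamma(B)/M^2.$$

Let $\Pi_1$ and $\Pi_2$ be the spectral projections of $B$ and $\mathcal PB$ for $[-M,M]$, and set $X=\Pi_1(B-\mathcal PB)\Pi_2$. The remainder $Y$ has rank at most $\operatorname{rank}(I-\Pi_1)+\operatorname{rank}(I-\Pi_2)$, which gives the rank bound. Since $\beta(\lambda,t)=(\lambda-t)^2/2$ on $[-M,M]^2$,
$$\|X\|_F^2=\sum_{|\lambda_k|,|t_i|\le M}c_{ik}(\lambda_k-t_i)^2\le2\Gamma(B).\qquad∎$$

The function $\phi$ is unbounded, so spectral distributions do not control $\Gamma$. The next lemma estimates the cost of truncating it.

**Lemma 3.2.** *Let $H$ be Hermitian and $M\le s\le L$. Put $B=\min(H,s)$ and $C=\min(H,L)$, by functional calculus, and let $\psi(t)=\phi(\min(t,s))$. Then*
$$\Gamma(B)\le\operatorname{tr}\psi(H)-\operatorname{tr}\psi(\mathcal PH)+2M\big(\operatorname{tr}(C-B)+qs\operatorname{rank}(H-C)\big).$$

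*Proof.* Since $\mathcal PB\le sI$, we have $\Gamma(B)=\operatorname{tr}\psi(H)-\operatorname{tr}\psi(\mathcal PB)$. The function $\psi$ is nondecreasing and $2M$-Lipschitz, with range $[0,2Ms]$.

The matrix $\mathcal PH-\mathcal PC$ has rank at most $q\operatorname{rank}(H-C)$. By interlacing, the two eigenvalue counting functions differ by at most this number, so
$$\operatorname{tr}\psi(\mathcal PH)-\operatorname{tr}\psi(\mathcal PC)\le2Msq\operatorname{rank}(H-C).$$
Moreover $\mathcal PC\ge\mathcal PB$, so Weyl's monotonicity theorem gives
$$\operatorname{tr}\psi(\mathcal PC)-\operatorname{tr}\psi(\mathcal PB)\le2M\operatorname{tr}(\mathcal PC-\mathcal PB)=2M\operatorname{tr}(C-B).$$
Adding the two estimates proves the claim. ∎

### 3.2. Decoupling of matrix-sequences

**Proposition 3.3.** *Let $H_n$ be Hermitian of size $N_n\to\infty$. Let $P_{n,1},P_{n,2},\dots$ be mutually orthogonal projections, indexed by a finite or countable set independent of $n$, and let $H_{n,j}$ be the compression of $H_n$ to the range of $P_{n,j}$. Suppose that there are positive measures $\mu_j$ on $\mathbb R$, whose sum $\mu$ is a probability measure, such that*
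$$\frac{\operatorname{tr}F(H_n)}{N_n}\to\int F\,d\mu,\qquad\frac{\operatorname{tr}F(H_{n,j})}{N_n}\to\int F\,d\mu_j$$
*for all $j$ and all bounded continuous $F$. Assume one of the following:*

*(a) $\int t_+\,d\mu(t)<\infty$;*

*(b) the index set is finite and $\liminf_{s\to+\infty}s\,\mu([s,\infty))=0$.*

*Then $\{H_n-\sum_jP_{n,j}H_nP_{n,j}\}_n$ is zero-distributed.*

*Proof.* Fix $M\ge1$. For an index $m$ and for $M\le s\le L$, put $\varepsilon_m=\sum_{j>m}\mu_j(\mathbb R)$ and
$$\eta=s\varepsilon_m+\int(\min(t,L)-s)_+\,d\mu(t)+(m+1)s\,\mu([L,\infty)).$$
The number $\eta$ can be made arbitrarily small. In case (a), choose first $s$, then $m$, then $L$. In case (b), take $m$ to be the last index and $L=s$.

Let $\mathcal P$ be the pinching defined by $P_{n,1},\dots,P_{n,m}$ and $P_{n,0}=I-\sum_{j\le m}P_{n,j}$. Taking $F=1$ shows that $\operatorname{rank}P_{n,0}/N_n\to\varepsilon_m$. Define $B_n,C_n,\psi$ as in Lemma 3.2. Since $0\le\psi\le2Ms$,
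$$\limsup_n\frac{\operatorname{tr}\psi(H_n)-\operatorname{tr}\psi(\mathcal PH_n)}{N_n}\le\sum_{j>m}\int\psi\,d\mu_j\le2Ms\varepsilon_m.$$
Also, $\operatorname{tr}(C_n-B_n)/N_n$ converges to the integral in $\eta$, and $\limsup_n\operatorname{rank}(H_n-C_n)/N_n\le\mu([L,\infty))$. Lemma 3.2 gives
$$\limsup_n\Gamma(B_n)/N_n\le2M\eta.$$
By Lemma 3.1 and (2.1),
$$\rho(B_n-\mathcal PB_n)\le2\mu\{|t|\ge M/2\}+16\eta/M+2(4M\eta)^{1/4}.$$

Now write
$$H_n-\sum_jP_{n,j}H_nP_{n,j}=(B_n-\mathcal PB_n)+(\mathrm{id}-\mathcal P)(C_n-B_n)+(\mathrm{id}-\mathcal P)(H_n-C_n)+\Big(\mathcal PH_n-\sum_jP_{n,j}H_nP_{n,j}\Big),$$
where the sums run over $j\ge1$. The second term has trace norm at most $2\operatorname{tr}(C_n-B_n)$. The third has rank at most $(m+2)\operatorname{rank}(H_n-C_n)$. The fourth has rank at most $\operatorname{rank}P_{n,0}$. Together they contribute at most $2\sqrt{2\eta}+3\eta$ to $\rho$. Letting $\eta\to0$, and then $M\to\infty$, ends the proof. ∎

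**Corollary 3.4.** *Let $\{U_j\}$ be a decomposition of $\Omega$, and consider one of the following settings.*

*(σ) $\{A_n\}_n\sim_\sigma f$, $\{R_{U_j}(A_n)\}_n\sim_\sigma f|_{U_j}$ for every $j$, and $h=|f|$.*

*(λ) The $A_n$ are Hermitian, the same relations hold with $\sim_\lambda$, and $h=f_+$ or $h=f_-$.*

*If $h\in L^1$, or if the decomposition is finite and $\kappa(h)=0$, then $\{A_n-\sum_jP_{U_j}A_nP_{U_j}\}_n$ is zero-distributed.*

*Proof.* In setting (λ), apply Proposition 3.3 to $H_n=\pm A_n$. By U1, we can take for $\mu_j$ the image of $\mathfrak m|_{U_j\times\mathbb T^d}$ under $\pm f$.

In setting (σ), take
$$H_n=\begin{pmatrix}0&A_n\\A_n^*&0\end{pmatrix},\qquad P_{n,j}=P_{U_j}\oplus P_{U_j}.$$
The eigenvalues of $H_n$ and $H_{n,j}$ are the singular values of $A_n$ and $R_{U_j}(A_n)$, taken with both signs. So $\mu_j$ is the symmetrization of the image of $\mathfrak m|_{U_j\times\mathbb T^d}$ under $|f|$. ∎

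*Proof of sufficiency in Theorem 1.1, and of Theorem 1.2(i).* Take the decomposition of Lemma 2.2. By U4 and Corollary 3.4, $A_n$ differs from $\sum_jE_{U_j}R_{U_j}(A_n)$ by a zero-distributed sequence. This sum has symbol $f$ by Lemma 2.1, and so does $\{A_n\}_n$ by U3. ∎

## 4. Non-integrable symbols

In this section we prove necessity in Theorem 1.1. We start from a block diagonal GLT sequence and exchange some of its positive and negative eigenvalues, which changes some diagonal blocks. We restore these blocks by rotating against eigenvectors that have larger eigenvalues and live in other cubes. The blocks of those cubes are restored in the same way. Because both tails of the symbol have infinite integral, the process can be continued indefinitely.

### 4.1. The construction

Let $f$ be real with $\int f_+\,d\mathfrak m=\int f_-\,d\mathfrak m=\infty$. By compactness of $\mathbb R^d\cup\{\infty\}$, there are points $x_+,x_-$ of this space such that $f_\pm$ is not integrable on $(V\cap\Omega)\times\mathbb T^d$ for any neighborhood $V$ of $x_\pm$.

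**Proposition 4.1.** *There are a decomposition $\{U_0\}\cup\mathcal Q$ of $\Omega$, where $\mathcal Q$ consists of cubes, and Hermitian sequences $\{D_n\}_n$, $\{C_n\}_n$ such that:*

*(i) every point of $\Omega\setminus\{x_+,x_-\}$ has a neighborhood that meets at most one cube of $\mathcal Q$;*

*(ii) $\{D_n\}_n\sim^\Omega_{\rm GLT}f$, and $D_n+C_n$ is unitarily similar to $D_n$;*

*(iii) $C_n=\sum_{Q,Q'\in\mathcal Q}P_QC_nP_{Q'}$, and for each $Q\in\mathcal Q$ we have $P_QC_nP_Q=0$ for all large $n$;*

*(iv) $\{C_n\}_n$ is not zero-distributed.*

*Proof.* **Step 1.** We choose the cubes.

Set $M_{-1}=1$. For $g=0,1,\dots$ we construct numbers $M_g>8M_{g-1}$ and disjoint compact sets $K_g\subset\Omega\setminus\{x_+,x_-\}$. With $I_g=(8M_{g-1},M_g)$, they will satisfy
$$\int_{K_g\times\mathbb T^d}|f|\,\mathbf 1_{\{\pm f\in I_g\}}\,d\mathfrak m>16M_{g-1}\qquad\text{for both signs.}\tag{4.1}$$
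Let $V_g$ consist of the points of $\Omega\setminus(\{x_+,x_-\}\cup K_0\cup\dots\cup K_{g-1})$ at chordal distance less than $1/(g+1)$ from $\{x_+,x_-\}$. This set is open, and both $f_+$ and $f_-$ have infinite integral over it. Since $\mathfrak m$ is finite, the integrals remain infinite on $\{|f|>8M_{g-1}\}$. By monotone convergence, (4.1) holds for some $M_g$ and some finite union $K_g\subset V_g$ of closed dyadic cubes.

Once all the $M_g$ are chosen, divide $K_g$ into finitely many cubes of volume less than $|\Omega|/M_{g+1}$. Shrink these cubes concentrically, so slightly that (4.1) still holds on their union. Let $\mathcal Q_g$ be the family of their interiors, and let $\mathcal Q=\bigcup_g\mathcal Q_g$.

These cubes have disjoint closures and accumulate only at $x_\pm$, which gives (i). The set $U_0=\Omega\setminus(\{x_+,x_-\}\cup\bigcup_Q\overline Q)$ is admissible and completes the decomposition.

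**Step 2.** We define $D_n$ and select eigenvectors.

By U2 there is a Hermitian sequence $\{G_n\}_n$ with symbol $f$: take the real part of any sequence with this symbol. Put
$$D_n=P_{U_0}G_nP_{U_0}+\sum_{Q\in\mathcal Q}P_QG_nP_Q.$$
It has symbol $f$ by Lemma 2.1. Choose an orthonormal eigenbasis $D_ne_i=\lambda_ie_i$ in which each vector is supported on the grid of one member of the decomposition, or on the remaining nodes.

Let $\mathcal V_g^\pm$ be the set of indices $i$ such that $e_i$ is supported in a cube of $\mathcal Q_g$ and $\pm\lambda_i\in I_g$. The function $t\mapsto|t|\mathbf 1_{\{\pm t\in I_g\}}$ is bounded and lower semicontinuous. Thus U1, U4, U5 and (4.1) give, for fixed $g$ and large $n$,
$$\sum_{i\in\mathcal V_g^\pm}|\lambda_i|\ge16M_{g-1}d_n,\qquad d_n^Q<\frac{d_n}{M_{g+1}}\quad(Q\in\mathcal Q_g).\tag{4.2}$$
Choose $g_n\to\infty$ so slowly that (4.2) holds for all $g\le g_n$. From now on $n$ is large and fixed. We call the elements of $\mathcal V_g^\pm$, for $g\le g_n$, *vertices of generation $g$*.

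**Step 3.** We arrange the vertices in a forest.

For $g<g_n$, we give each $i\in\mathcal V_g^\pm$ a parent $a\in\mathcal V_{g+1}^\pm$ of the same sign, subject to two rules:

- $a$ has at most $k_a=\lfloor|\lambda_a|/(4M_g)\rfloor$ children;
- two children of the same parent never belong to the same cube.

We have $|\lambda_a|/(8M_g)\le k_a\le M_{g+1}$. By (4.2), $\sum_ak_a\ge2d_n$ for each sign. Assign the children one at a time. At most $d_n$ places are ever occupied, so at least $d_n/M_{g+1}$ parents have a free place. If the next child belongs to $Q$, at most $d_n^Q<d_n/M_{g+1}$ parents already have a child in $Q$. Hence a suitable parent always exists.

**Step 4.** We perform the rotations.

By (4.2), there are sets $S^\pm\subset\mathcal V_0^\pm$ with $\#S^+=\#S^-\ge16d_n/M_0$. Exchange their eigenvalues along a bijection, leave the others unchanged, and call the new list $(\lambda_i')$. Put $\Lambda=\sum_i\lambda_i'e_ie_i^*$.

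We update an orthonormal basis $(v_i)$, initially equal to $(e_i)$, and write $c_i=\langle\Lambda v_i,v_i\rangle$. We process the generations $0,\dots,g_n-1$ in order, treating each vertex once. We describe the step for $i\in\mathcal V_g^+$ with parent $a$; for $\mathcal V_g^-$ all signs are reversed.

When $i$ is reached, the following hold by induction. The vector $v_i$ is a combination of the $e_k$ with $k$ in the subtree rooted at $i$. The vector $v_a$ is a combination of $e_a$ and of the $e_k$ in the subtrees of the children of $a$ already processed. In particular $\langle\Lambda v_i,v_a\rangle=0$. Furthermore,
$$0\le\lambda_i-c_i\le2M_g,\qquad c_a\ge\lambda_a/2>4M_g.\tag{4.3}$$
Since $c_i\le\lambda_i<c_a$, we can choose $t$ with
$$\cos^2t=\frac{c_a-\lambda_i}{c_a-c_i}.$$
Replace $(v_i,v_a)$ by $(\cos t\,v_i+\sin t\,v_a,\ -\sin t\,v_i+\cos t\,v_a)$. Then $c_i$ becomes $\lambda_i$, and $c_a$ decreases by the amount that $c_i$ has gained.

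The support properties are clearly preserved. To check (4.3), note that its first part holds in generation $0$ by the definition of $\lambda_i'$. If it holds in generation $g$, then a parent $a$ loses at most $2M_gk_a\le\lambda_a/2$ in total. This proves the second part for generation $g$ and the first part for generation $g+1$.

Let $(w_i)$ be the final basis, let $W$ be the unitary matrix with $We_i=w_i$, and set
$$C_n=W^*\Lambda W-D_n.$$
Property (ii) holds because $\Lambda$ and $D_n$ have the same eigenvalues. If $i$ is not a vertex, then $C_ne_i=0$, which gives the first part of (iii).

Now let $Q\in\mathcal Q_g$ with $g<g_n$. For a vertex $i$ in $Q$ we have $\langle\Lambda w_i,w_i\rangle=\lambda_i$. Two distinct vertices $i,k$ in $Q$ have distinct parents of the same generation, whose subtrees are disjoint. Hence $\langle\Lambda w_i,w_k\rangle=0$. Thus $P_QC_nP_Q=0$, and (iii) follows.

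**Step 5.** We prove (iv).

Let $X$ and $Y$ have the orthonormal columns $e_i$ and $W^*e_i$, respectively, for $i\in S^+$. Then
$$T:=X^*C_nY=(X^*Y)\operatorname{diag}(\lambda_i')-\operatorname{diag}(\lambda_i)(X^*Y),$$
so $\|T\|\le2M_0$. For $i\in S^+$, (4.3) gives $|\langle e_i,w_i\rangle|^2=\cos^2t\ge3/5$, while $|\lambda_i'-\lambda_i|\ge16$. In particular $|T_{ii}|^2\ge2$, and so $\|T\|_F^2\ge2\#S^+$.

It follows that $T$ has at least $\#S^+/(4M_0^2)\ge4d_n/M_0^3$ singular values greater than $1$. The same is then true of $C_n$. ∎

### 4.2. End of the proof of Theorem 1.1

*Necessity in (ii).* Take $A_n=D_n+C_n$ from Proposition 4.1. Then $\{A_n\}_n\sim_\lambda f$. If an admissible $V\subset\Omega$ meets at most one cube of $\mathcal Q$, then $P_VC_nP_V=0$ for large $n$. So $\{A_n\}_n$ is GLT with symbol $f$ near every point other than $x_\pm$. If it belonged to $\mathcal G_\Omega$, its symbol would be $f$. Then $\{C_n\}_n$ would be zero-distributed, contrary to Proposition 4.1(iv).

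*Necessity in (i).* Let $f\notin L^1$. Choose $0<s_1<s_2<\cdots$ so that $|f|$ has integral at least $1$ on each set $\{s_j<|f|\le s_{j+1}\}$. Put $\tilde f=(-1)^j|f|$ on these sets and $\tilde f=|f|$ elsewhere. Then $\tilde f_\pm\notin L^1$, and $f=\omega\tilde f$ with $|\omega|=1$. Apply Proposition 4.1 to $\tilde f$.

Choose a unimodular constant $\zeta$ with $\omega\ne\zeta$ almost everywhere. Then $\omega=\zeta(\alpha-\mathrm i)/(\alpha+\mathrm i)$ for a real measurable $\alpha$. As in Step 2, there is a Hermitian sequence $\{H_n\}_n$ with symbol $\alpha$ that commutes with every $P_Q$. By U2, the unitary matrices
$$Z_n=\zeta(H_n-\mathrm iI)(H_n+\mathrm iI)^{-1}$$
have symbol $\omega$. They also commute with every $P_Q$.

Set $A_n=Z_n(D_n+C_n)$. It has the singular values of $D_n$, so $\{A_n\}_n\sim_\sigma f$. The sequence $\{Z_nD_n\}_n$ has symbol $f$, and $Z_nC_n$ satisfies properties (iii) and (iv) of Proposition 4.1. The preceding argument therefore applies.

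Finally, if $f$ is locally integrable, then $x_\pm\notin\Omega$ in both constructions. ∎

## 5. Bounded and unbounded domains

In this section we prove parts (ii) and (iii) of Theorem 1.2 by an explicit construction.

### 5.1. A family of matrices with equidistributed diagonals and eigenvalues

Divide $\{0,1,2,\dots\}$ into consecutive finite intervals $J_0=\{0\},J_1,J_2,\dots$ of nondecreasing cardinalities $b_k$. For each pair $e=(l,l')\in J_k\times J_{k+1}$, and for a parameter $\varepsilon>0$, put
$$m_e=2^{l'-l},\qquad\tau_e=\frac{\varepsilon\,2^{-l'}}{b_kb_{k+1}}.$$
Let $B_e^+$ be the $m_e\times m_e$ matrix with all entries equal to $2^l$, and let $B_e^-=I-B_e^+$. Define
$$\nu=\varepsilon\sum_{k\ge0}\sum_{l\in J_k}\frac{2^{-l}}{b_k}\,\delta_{2^l},$$
and let $\nu'$ be its image under $t\mapsto1-t$.

**Lemma 5.1.** *Give the weight $\tau_e$ to each diagonal entry and to each eigenvalue of $B_e^\pm$, and sum over all $e$ and both signs. The resulting measures of diagonal entries and of eigenvalues both equal $\nu+\nu'$.*

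*Proof.* Since $\sum_{l'\in J_{k+1}}m_e\tau_e=\varepsilon2^{-l}/b_k$, the diagonal entries of the $B_e^+$ give $\nu$. The only nonzero eigenvalue of $B_e^+$ is $2^{l'}$, it is simple, and $\sum_{l\in J_k}\tau_e=\varepsilon2^{-l'}/b_{k+1}$. Thus the nonzero eigenvalues give $\nu-\varepsilon\delta_1$. The total masses agree, so all the eigenvalues give $\nu-\varepsilon\delta_1+\varepsilon\delta_0$.

For the $B_e^-$, the corresponding measures are $\nu'$ and $\nu'-\varepsilon\delta_0+\varepsilon\delta_1$. The two discrepancies cancel. ∎

### 5.2. End of the proof of Theorem 1.2

**Step 1.** We place these matrices on the grid.

Suppose that $Q_j\subset\Omega$ are open cubes at mutual distance at least $r>0$, one for each $j\le\sup_em_e$, and that
$$2\sum_{e:\,m_e\ge j}\tau_e\le|Q_j|\qquad\text{for every }j.\tag{5.1}$$
By slicing the cubes we find disjoint open boxes $S^\pm_{e,j}\subset Q_j$ of volume $\tau_e$, for $j\le m_e$. On $S^\pm_{e,j}\times\mathbb T^d$, let $f$ equal the diagonal entry of $B_e^\pm$, and let $f=0$ elsewhere. By Lemma 2.1, the diagonal matrices $D_n=\sum_Sf|_S\,P_S$ have symbol $f$.

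For each $e$ and each sign, form as many disjoint $m_e$-tuples of nodes as possible, taking one node from the grid of each $S^\pm_{e,j}$. Replace the principal submatrix of $D_n$ on each tuple by $B_e^\pm$, and call the result $A_n$.

By U1, there are $(\tau_e+o(1))N(\mathbf n)$ tuples of each type. The inequality in U1 shows that the types outside a large finite set occupy an arbitrarily small fraction of the nodes. Lemma 5.1 therefore gives $\{A_n\}_n\sim_{\sigma,\lambda}f$.

A set $U$ of diameter less than $r$ meets at most one $Q_j$, so $R_U(A_n)=R_U(D_n)$. Thus $\{A_n\}_n$ is uniformly locally GLT with symbol $f$. On the other hand, every tuple contributes a singular value of at least $1$ to $A_n-D_n$. This difference is not zero-distributed, so $\{A_n\}_n\notin\mathcal G_\Omega$.

Let $J_{k(s)}$ contain the least $l\ge0$ with $2^l>s$. Then
$$\mathfrak m\{|f|>s\}\le\frac{2\nu((s,\infty))}{|\Omega|}\le\frac{4\varepsilon}{|\Omega|\,b_{k(s)}\,s}.\tag{5.2}$$

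**Step 2.** We choose the parameters.

The pairs in $J_k\times J_{k+1}$ have total weight $\sum\tau_e\le\varepsilon2^{-k-1}$, because $l'\ge k+1$.

For (iii), take $b_k=1$ for all $k$. Then $m_e=2$, so two cubes suffice. Both (5.1) and the required tail bound hold for small $\varepsilon$.

For (ii), the unbounded set $\Omega$ contains infinitely many cubes $Q_j$ at mutual distance at least $1$. Take $\varepsilon\le\min(1,|Q_1|/2,|Q_2|/2)$, so that (5.1) holds for $j=1,2$. For $j\ge3$, choose increasing integers $k_j$ with $2^{1-k_j}\le|Q_j|$. Let $b_k\to\infty$ so slowly that
$$2^{2b_{k+1}-1}<j\qquad\text{whenever }j\ge3\text{ and }k<k_j.$$
Since $m_e\le2^{2b_{k+1}-1}$ on $J_k\times J_{k+1}$, only indices $k\ge k_j$ contribute to (5.1). Its left side is then at most $2\varepsilon2^{-k_j}\le|Q_j|$. Finally, (5.2) gives $\mathfrak m\{|f|>s\}=o(1/s)$. ∎

## 6. A converse to the permanence of spectral information

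In this section we prove Theorem 1.3. We begin by showing that local unitary sequences almost commute with restrictions.

**Lemma 6.1.** *If $\{W_n\}_n$ is local and $U\subset\Omega$ is admissible, then $P_UW_n-W_nP_U$ has rank $o(d_n)$.*

*Proof.* The commutator equals $P_UW_n(I-P_U)-(I-P_U)W_nP_U$. Let $U'$ be a finite union of open cubes whose closures lie in $U$. For large $n$, the rows of the first term and the columns of the second term indexed by $\Theta_{n,U'}$ vanish. So the rank is at most $2(d_n^U-d_n^{U'})$. Now use U1 and let $|U\setminus U'|\to0$. ∎

*Proof of Theorem 1.3.* **Step 1.** We prove that (b) implies (a).

Put $G_n=V_n^*A_nW_n$. By Lemma 6.1, the matrices $V_n^*(P_UA_nP_U)W_n$ and $P_UG_nP_U$ differ by rank $o(d_n)$. Both sequences therefore have symbol $f\mathbf 1_U$, and $\{P_UA_nP_U\}_n\sim_\sigma f\mathbf 1_U$. Removing the $d_n-d_n^U$ zeros introduced by the extension gives (a). The Hermitian case is identical.

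**Step 2.** We prove that (a) implies (b).

Choose $\{G_n\}_n\sim^\Omega_{\rm GLT}f$, Hermitian in the Hermitian case. Let $\mathcal D_k$ be the finite family of open dyadic cubes of side $2^{-k}$ whose closures lie in $\Omega$. Its union $\Omega_k$ has compact closure in $\Omega$, and $|\Omega\setminus\Omega_k|\to0$. Corollary 3.4, applied on $\Omega_k$, gives
$$\rho\Big(A_n-\sum_{Q\in\mathcal D_k}P_QA_nP_Q\Big)\le\frac{2|\Omega\setminus\Omega_k|}{|\Omega|},$$
and the same estimate holds for $G_n$.

On each $Q\in\mathcal D_k$ we use a standard sorting argument (compare [3]). The ordered singular values of $R_Q(A_n)$ and $R_Q(G_n)$, viewed as step functions on $(0,1)$, converge almost everywhere to the same quantile function. Matching singular vectors in this order gives unitary matrices such that
$$\{V_{n,Q}^*R_Q(A_n)W_{n,Q}-R_Q(G_n)\}_n\sim_\sigma0.$$
In the Hermitian case we match eigenvectors, and $V_{n,Q}=W_{n,Q}$.

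Take the direct sums over $Q$, completed by the identity on the remaining nodes. The resulting matrices $V_n^{(k)},W_n^{(k)}$ couple only nodes at distance at most $\sqrt d\,2^{-k}$, and
$$\rho\big(V_n^{(k)*}A_nW_n^{(k)}-G_n\big)\le4|\Omega\setminus\Omega_k|/|\Omega|.$$
Letting $k=k(n)\to\infty$ sufficiently slowly gives local unitary sequences for which the difference is zero-distributed. This proves (b).

**Step 3.** We construct the counterexample.

Consider the probability measure
$$\gamma=\sum_{l\ge0}2^{-l-2}(\delta_{2^l}+\delta_{1-2^l}).$$
Take $b_k=1$ in Section 5.1. For an atom $t$ of $\gamma$, let $B(t)$ be the $2\times2$ matrix $B_e^\pm$ with diagonal entries $t$. By Lemma 5.1, if $t$ has law $\gamma$, then a uniformly chosen eigenvalue of $B(t)$ also has law $\gamma$. Let $f$ depend only on $\theta$ and have law $\gamma$. Its tails are $O(1/s)$.

Choose integers $q_n\to\infty$ with $q_n/n_1\to0$, and lists of atoms $t_1,\dots,t_{q_n}$, depending on $n$, whose empirical laws tend to $\gamma$. Divide the lattice into runs of $q_n$ consecutive nodes in the first direction. Along each run contained in $\Theta_{n,\Omega}$, put $t_1,\dots,t_{q_n}$ on the diagonal of $A_n$.

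Fix disjoint open cubes $Q_1,Q_2\subset\Omega$. Pair as many runs in $\Theta_{n,Q_1}$ as possible with runs in $\Theta_{n,Q_2}$, and couple the $i$-th nodes of paired runs through $B(t_i)$. All other entries of $A_n$ are zero.

Let $U\subset\Omega$ be admissible. As in Lemma 6.1, all but $o(d_n)$ nodes of $\Theta_{n,U}$ belong to runs contained in $\Theta_{n,U}$. The principal submatrix on these runs is a direct sum of copies of $\operatorname{diag}(t_i)$ and $\bigoplus_iB(t_i)$. Both have limiting eigenvalue law $\gamma$. By interlacing, (a) holds for eigenvalues, and hence for singular values.

If (b) held, with $G_n=V_n^*A_nW_n$, then $P_{Q_1}A_nP_{Q_2}$ would differ by rank $o(d_n)$ from $V_nP_{Q_1}G_nP_{Q_2}W_n^*$. The latter is zero-distributed, since $\mathbf 1_{Q_1}f\,\mathbf 1_{Q_2}=0$. But a positive fraction of the singular values of $P_{Q_1}A_nP_{Q_2}$ are at least $1$. Thus (b) fails. ∎

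## 7. Applications

### 7.1. Block Jacobi parts of positive semidefinite sequences

For positive semidefinite matrices no growth condition on the symbol is needed. This gives a converse, for decompositions of $\Omega$, to the type of result proved in [8].

**Corollary 7.1.** *Let $\{U_j\}$ be a decomposition of $\Omega$, let the $A_n$ be Hermitian positive semidefinite, and put $A_n^J=\sum_jP_{U_j}A_nP_{U_j}$. Then*
$$\{A_n\}_n\sim^\Omega_{\rm GLT}f\quad\Longleftrightarrow\quad\{A_n^J\}_n\sim^\Omega_{\rm GLT}f\ \text{ and }\ \{A_n\}_n\sim_\lambda f.$$

*Proof.* The forward implication follows from Lemma 2.1 and U4. Conversely, $R_{U_j}(A_n)=R_{U_j}(A_n^J)$, so $\{A_n\}_n$ is locally GLT with symbol $f$. The eigenvalue distribution forces $f\ge0$ almost everywhere, and Theorem 1.1(ii) applies. ∎

### 7.2. A diffusion symbol on a cusp

The model problem in [1, Section 7.2] is posed on
$$\Omega=\{(x,y):x>0,\ 0<y<\min(1,x^{-2})\}$$
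and has a symbol of the form $f=a(x,y)(4-2\cos\theta_1-2\cos\theta_2)$. Take $a(x,y)=(1+x)^\beta$ with $\beta\ge0$. Then $f$ is smooth and nonnegative, and it is integrable exactly when $\beta<1$.

For every $\beta$, a Hermitian sequence that is locally GLT with symbol $f$ and has eigenvalue distribution $f$ belongs to $\mathcal G_\Omega$. The statement for general sequences and singular values holds exactly when $\beta<1$. Already for $a=1+x$, there is a sequence outside $\mathcal G_\Omega$ that is GLT with symbol $f$ near every point and has singular value distribution $f$.

On each truncation $\Omega\cap\{x<t\}$ the symbol is bounded, and no such sequence exists. The local-to-global principle can therefore hold on every member of a regular exhaustion and fail on the union.

## 8. Conclusions and open problems

Local GLT structure, together with the expected singular value distribution, forces global GLT structure exactly for integrable symbols. The question of how function spaces are reflected in $\mathcal G_\Omega$ is raised in [1, Section 8(f)], and Theorem 1.1 singles out $L^1$ by a property of matrix-sequences. We leave three questions open.

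(a) For uniformly locally GLT sequences on a bounded domain, Theorem 1.2 places the threshold between $o(1/s)$ and $O(1/s)$ tails. It does not decide the principle for each individual symbol with $\kappa(|f|)>0$. What is the exact condition?

(b) If the sequence must be GLT near *every* point, Theorem 1.1 remains an equivalence for locally integrable symbols. Which non-integrable singularities inside $\Omega$ are compatible with this version of the principle?

(c) We have treated scalar symbols. Proposition 3.3 does not depend on this restriction, but the sorting argument in Section 6 ignores block structure. What replaces Theorem 1.3 for systems, if the unitary factors may not mix different unknowns?
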